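# A Phase Transition for Dual Coordinate Descent on Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** The known complexity bounds for dual coordinate descent on logistic regression deteriorate as the penalty parameter $C$ grows, and the choice between primal and dual is commonly made by counting variables. We show that on high-dimensional Gaussian data the deciding factor is linear separability. Let $\delta$ be the ratio of instances to features, and let $\delta_*\ge2$ be the ratio at which the data cease to be separable. If $\delta<\delta_*$, every pass reduces the dual error by a fixed factor, whatever the value of $C$, the dimension, the starting point and the order of updates. For large $C$, the number of passes per digit has exact order $(\delta_*-\delta)^{-2}$. If $\delta>\delta_*$, it has exact order $C$. For primal coordinate descent, the favorable side of the threshold is reversed. The main step is a global quadratic growth inequality for the dual that is uniform in $C$.

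## 1 Introduction

Logistic regression (LR) fits a weight vector to instances $x_i$ with labels $y_i=\pm1$, $i=1,\dots,l$. With $z_i=y_ix_i$ and $C>0$, the primal problem is

$$\min_w\ P(w)=C\sum_{i=1}^l\log(1+e^{-z_i^Tw})+\tfrac12|w|^2. \tag{1}$$

Let $Z$ have rows $z_i^T$, and let $Q=ZZ^T$. The dual problem is

$$\min_{\alpha\in[0,C]^l}\ D(\alpha)=\tfrac12\alpha^TQ\alpha+\sum_{i=1}^l\phi(\alpha_i),\qquad \phi(t)=t\log t+(C-t)\log(C-t). \tag{2}$$

Yu et al. (2011) solve (2) by coordinate descent. Using Luo and Tseng (1992), they prove that convergence is eventually linear, at an unspecified rate. Their method beats the primal solvers on three of four data sets, and they connect the exception to its small number of features. However, two of the three successes have $l/n\approx3.5$ and $l/n\approx14$, where $n$ is the number of features. The dual can therefore win with many more variables than the primal. We ask what determines when it does.

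Existing bounds do not answer this question. For instances of bounded norm, Shalev-Shwartz and Zhang (2013) show that randomized dual coordinate descent needs $O(1+C)$ passes per digit. Acceleration gives $O(1+\sqrt C)$ up to logarithms (Shalev-Shwartz and Zhang, 2016). Csiba and Richtárik (2016) compare primal and dual upper bounds, both linear in $C$. Li and Sun (2026) extend the randomized rate to random permutations for smooth strongly convex problems.

Other analyses use the geometry of the data. Freund et al. (2018) relate primal methods to degrees of separability, and Hough and Vavasis (2025) give data-dependent guarantees for support vector machines (SVM). Karmarkar et al. (2026) find a separator with $\tilde O(\gamma^{-2/3})$ matrix-vector products, where $\gamma$ is the margin. In our setting $\gamma=O(n^{-1/2})$, so such bounds grow with the dimension.

We prove that the speed of dual coordinate descent changes abruptly at the separability threshold of Cover (1965) and Candès and Sur (2020). Below it, the method has a linear rate that depends on neither $C$ nor the dimension. To our knowledge, no such rate was known in the regime $l/n>1$, where $Q$ is singular. The rate degrades with exponent two at the threshold. This agrees with Opper's (1988) statistical-physics calculation of perceptron learning times for random labels.

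Section 2 reduces convergence to a growth inequality. Section 3 states the main results, and Section 4 develops the analysis. Section 5 treats the primal method, and Section 6 concludes. Proofs are in the appendix.

## 2 Coordinate Descent Methods

Problem (2) has a unique minimizer $\alpha^*$, and both it and the one-variable minimizers are interior points (Yu et al., 2011, Theorems 1 and 2). The primal solution satisfies

$$w^*=Z^T\alpha^*,\qquad \alpha_i^*=C/(1+e^{z_i^Tw^*}). \tag{3}$$

Write $\operatorname{gap}(\alpha)=D(\alpha)-D(\alpha^*)$. Since $\phi''\ge4/C$,

$$\operatorname{gap}(\alpha)\ge\tfrac12|Z^T\alpha-w^*|^2+\tfrac2C|\alpha-\alpha^*|^2. \tag{4}$$

Thus the gap also controls the error of the weight vector.

A *pass* minimizes $D$ exactly over each coordinate once. The order is arbitrary: it may change between passes and may depend on the data. Let $\alpha^s$ be the point after $s$ passes. We measure speed by the smallest $\tau$ such that

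$$\operatorname{gap}(\alpha^s)\le e^{-s/\tau}\operatorname{gap}(\alpha^0)\quad\text{for all }s. \tag{5}$$

We call $\alpha^0$ a *standard start* if $0\le\alpha^0_i\le\min(C/4,1)$ for all $i$. The initial point in the experiments of Yu et al. is of this kind.

**Lemma 1** *Suppose $Q_{ii}\ge1/2$ for all $i$. Suppose also that under every ordering of the indices, the strictly upper triangular part of $Q$ has norm at most $\Omega$.*

*(a) If $\operatorname{gap}(\alpha)\ge\mu|\alpha-\alpha^*|^2$ on $[0,C]^l$, every pass multiplies the gap by at most $(1+\mu/(4\Omega^2))^{-1}$.*

*(b) $|\alpha^0-\alpha^*|^2\le26(1+\tau)\operatorname{gap}(\alpha^0)$.*

See Appendix A.2 for the proof. Part (a) and (4) give $\tau=O(1+C\Omega^2)$. Part (b) supplies our lower bounds.

## 3 A Phase Transition for the Dual Method

### 3.1 The Data Model

Fix an integer $q\ge0$ and a measurable function $p:\mathbb R^q\to[0,1]$. The training pairs are independent, with

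$$x_i\sim N(0,I_{n+q}/n),\qquad \Pr(y_i=1\mid x_i)=p(\sqrt n\,\Theta^Tx_i),$$

where $\Theta$ has $q$ orthonormal columns. This includes random labels, the logistic model, and misspecified models that depend on finitely many directions.

Let $V_i=\sqrt n\,y_i\Theta^Tx_i$, and let $V$ have the same law. We assume that the labels are noisy, in the sense that $\Pr(v^TV<0)>0$ for every $v\ne0$. With $H$ an independent standard normal variable and $t_-=\max(-t,0)$, define

$$\frac1{\delta_*}=\min_{v\in\mathbb R^q}\mathbb E\,(v^TV+H)_-^2. \tag{6}$$

The noise assumption makes this objective coercive, so it has a minimizer $v_*$, and $2\le\delta_*<\infty$. Random labels give Cover's value $\delta_*=2$. The logistic model gives the threshold of Candès and Sur.

We let $n\to\infty$ with $l/n\to\delta\ge1$. The case $\delta<1$ is easy, because the eigenvalues of $Q$ then stay away from zero. For $\delta<\delta_*$, put

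$$\Delta=1-\sqrt{\delta/\delta_*},$$

which is comparable to $\delta_*-\delta$.

Positive constants $c,K$ depend only on $p$ and may change from line to line. Constants $c_\delta,K_\delta$ may also depend on $\delta$. "With high probability" (w.h.p.) means with probability tending to one.

After a rotation, which leaves $Q$ unchanged, $Z=[A/\sqrt n,\ G]$. Here $A$ has rows $V_i^T$, and $G$ is an independent $l\times n$ matrix with independent $N(0,1/n)$ entries.

**Lemma 2** *The following hold w.h.p.*

*(a) The assumptions of Lemma 1 hold, and $\Omega,\|Z\|\le K_\delta$. If $\delta<\delta_*$, the bound can be taken to be $K$.*

*(b) If $\delta<\delta_*$, then $|Z^T\alpha|\ge c\Delta|\alpha|$ for all $\alpha\ge0$.*

*(c) If $\delta>\delta_*$, then for every $w$, at least $c_\delta l$ indices satisfy $z_i^Tw\le-c_\delta|w|/\sqrt n$.*

See Appendix A.3 for the proof.

### 3.2 Main Results

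Neither term of (2) has curvature bounded below uniformly in $C$. The null space of $Q$ has dimension about $(\delta-1)n$. Also, $\phi''(\alpha_i^*)$ tends to zero on a positive fraction of the indices as $C$ grows. Lemma 2(b) does not resolve this, because $\alpha-\alpha^*$ has entries of both signs. The next theorem shows that below the threshold the two terms have no flat direction in common.

**Theorem 1** *Let $\delta<\delta_*$ and $C_0=K_0\Delta^{-2}\log(2/\Delta)$, where $K_0$ is a large constant depending only on $p$. W.h.p.,*

$$\operatorname{gap}(\alpha)\ge c\Delta^2|\alpha-\alpha^*|^2\qquad\text{for all }C\ge C_0\text{ and all }\alpha\in[0,C]^l. \tag{7}$$

**Theorem 2** *W.h.p., the following hold simultaneously for all $C$ and all orders of updates.*

*(a) Let $\delta<\delta_*$. Every pass, from every feasible point, multiplies the gap by at most $1-c\Delta^2$ if $C\ge C_0$, and by at most $1-c/(1+C)$ otherwise. In particular,*
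$$\sup_{C>0}\tau\le K\Delta^{-2}\log(2/\Delta).$$

*(b) Let $\delta<\delta_*$. For $C\ge K_\delta$ and a standard start, $c\Delta^{-2}\le1+\tau\le K\Delta^{-2}$.*

*(c) Let $\delta>\delta_*$. For $C\ge1$ and a standard start, $c_\delta C\le1+\tau\le K_\delta C$.*

See Appendices A.8 and A.9 for the proofs. The parameter $C$ may grow with $n$ at any speed and may be chosen after seeing the data. A pass costs $O(ln)$ operations and $l$ scalar minimizations. Below the threshold, each digit of accuracy therefore costs a constant number of readings of the input.

## 4 Quadratic Growth of the Dual

The directions in which the entropy term is flat depend on $\alpha^*$, and hence on $G$. To handle this dependence, we approximate the solution using finitely many products with $G$. We then apply a Gaussian comparison to the randomness that remains.

The approximation is by message passing, following Bolthausen (2014) and Donoho and Montanari (2016). The idea of a Gaussian comparison after message passing is due to Celentano (2024). Miolane and Montanari (2021) prove a related stability property for the Lasso. Our task is to obtain an estimate that is global, uniform in $C$, and sharp in $\Delta$. Throughout this section, $\delta<\delta_*$.

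### 4.1 A Scalar Problem

For $\Gamma>0$, define $f=f_\Gamma$, $M$ and $k$ by

$$f(\zeta)=\frac{\Gamma}{1+e^{\zeta+f(\zeta)}},\qquad M(\zeta)=\zeta+f(\zeta),\qquad k=-f'. \tag{8}$$

Differentiation gives $k/(1-k)=\Gamma e^M/(1+e^M)^2$. Hence $M$ is increasing, $k$ is unimodal, and $0<k\le\min(1,\Gamma e^{-|M|})$.

For $\Gamma=\infty$, we use the rescaled limits $f(\zeta)=(1-\zeta)_+$, $M(\zeta)=\max(\zeta,1)$ and $k(\zeta)=\mathbf 1[\zeta\le1]$.

**Lemma 3** *For each $\bar C\in(0,\infty]$, there are $a\in\mathbb R^q$, $b>0$ and $\chi\in(0,1)$ such that, with $\Gamma=\chi\bar C$ and $\xi=a^TV+bH$,*

$$\delta\,\mathbb Ef(\xi)^2=b^2,\qquad\delta\,\mathbb E[Vf(\xi)]=\chi a,\qquad\delta\,\mathbb Ek(\xi)=1-\chi. \tag{9}$$

Systems of this type are known from the asymptotic theory of classifiers (Salehi et al., 2019; Deng et al., 2019). Appendix A.4 gives a short proof.

Inside expectations, $f$, $M$ and $k$ are evaluated at $\xi$ unless an argument is shown. Gaussian integration by parts and (9) give

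$$\delta\,\mathbb E[fH]=-(1-\chi)b,\qquad\delta\,\mathbb E[fM]=\chi(|a|^2+b^2). \tag{10}$$

Informally, the last equation in (9) says that the entropy term has $(1-\chi)n$ flat directions. This is fewer than the rank of $Q$, and the next lemma bounds the difference.

**Lemma 4** *(a) $|a|\le Kb$ and $\chi\ge c\Delta$. The $L^4$ norms of $\xi$, $f$ and $M$ are at most $Kb$.*

*(b) If $\bar C=\infty$, then $b/\chi\ge c\Delta^{-2}$.*

*(c) If $C_0\le\bar C\le\infty$, there is $\lambda\in(0,1]$, equal to $1$ unless $\chi\ge c$, such that*

$$\delta\,\mathbb E[(\lambda M-f)^2k(\theta\xi)]\le(1-c\chi)b^2\qquad\text{for all }\theta\ge\tfrac12. \tag{11}$$

See Appendix A.5 for the proof. From now on, fix $\bar C\in[C_0,\infty]$ and the quantities given by Lemmas 3 and 4.

### 4.2 Curvature over Long Distances

A bound on the Hessian at the optimum would give only an eventual rate. To control finite displacements, we use

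$$R(\zeta,u)=u^2\int_0^1(1-\sigma)k(\zeta+\sigma u)\,d\sigma. \tag{12}$$

Let $\tilde H=rH+\sqrt{1-r^2}H'$, where $r\in[-1,1]$ and $H'$ is a further independent standard normal variable. For $0<\rho\le b/4$, define $\theta>0$ and $U$ by

$$\theta^2b^2=b^2+2r\rho b+\rho^2,\qquad U=\rho\tilde H+(\theta-1)\big(a^TV-(1-\lambda)M(\xi)\big). \tag{13}$$

Note that $|\theta-1|\le\rho/b$. When $\lambda=1$, the second term of $U$ makes $\xi+U$ a rescaled copy of $\xi$. This lets us take $\rho$ proportional to $b$ even when $\chi$ is small.

**Lemma 5** *There is $c_1\in(0,1/4]$, depending only on $p$, such that for all $r$ and all $0<\rho\le c_1b$,*
$$\delta\,\mathbb ER(\xi,U)\le(1-c_1\chi)\rho^2/2.$$

See Appendix A.6 for the proof.

### 4.3 Growth near an Approximate Solution

For any finite $C$ and any scale $\Lambda>0$, write

$$\frac{D(\Lambda\beta)}{\Lambda^2}=\tfrac12|Z^T\beta|^2+\sum_i\psi(\beta_i),\qquad\psi(t)=\frac{\phi(\Lambda t)}{\Lambda^2}, \tag{14}$$

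with $\psi=\infty$ outside its domain. Rescaling does not change the constant in (7).

Put $f_\psi(\zeta)=f_{\chi C}(\Lambda\zeta)/\Lambda$ and $k_\psi=-f_\psi'$. The point $\beta=f_\psi(\zeta)/\chi$ is the solution of $\psi'(\beta)=-(\zeta+\chi\beta)$. At this point, define

$$B_\zeta(d)=\psi(\beta+d)-\psi(\beta)-\psi'(\beta)d\ge0.$$

Finally, let $k^\eta(\zeta)=\eta+\sup_{|u|\le\eta}k(\zeta+u)$. Scalar functions act on vectors entrywise.

**Lemma 6** *There is $\eta>0$ with the following property. For every $\epsilon>0$, there are random vectors $\hat\zeta\in\mathbb R^l$ and $\hat w\in\mathbb R^{n+q}$ such that the empirical law of $\hat\zeta$ converges in probability to the law of $\xi$ in the Wasserstein distance $W_2$, and w.h.p.:*

*(a) $|\hat w|\le Kb\sqrt n$, $\ |Z\hat w-M(\hat\zeta)|\le\epsilon\sqrt n$, and $|Z^Tf(\hat\zeta)-\chi\hat w|\le\epsilon\sqrt n$.*

*(b) Whenever $k_\psi\le k^\eta$, $|\zeta-\hat\zeta|\le\eta^2\sqrt n$ and $\chi|d|\le c_1b\sqrt n$,*

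$$\tfrac12|Z^Td|^2+\sum_iB_{\zeta_i}(d_i)\ge c\chi^2|d|^2. \tag{15}$$

See Appendix A.7 for the proof. We apply (15) once to locate the true minimizer and again to obtain growth around it. Lemma 2(b) handles distant points, and compactness of $[C_0,\infty]$ gives uniformity in $C$.

## 5 A Related Method

Consider primal coordinate descent, which repeatedly minimizes (1) exactly over an independent, uniformly chosen coordinate. A pass consists of $n+q$ updates. Define $\tau_P$ as in (5), using the expected primal gap.

**Theorem 3** *The following hold w.h.p.*

*(a) If $\delta>\delta_*$ and $w^0=0$, then $\tau_P\le K_\delta$ for all $C>0$.*

*(b) If $\delta<\delta_*$, then for every $C\ge K_\delta$ there are starting points arbitrarily close to $w^*$ for which $1+\tau_P\ge c_\delta\log C$.*

See Appendix A.10 for the proof.

## 6 Discussion and Conclusions

Table 1 collects the results. On each side of the threshold, exactly one of the two methods has a rate independent of $C$. The change occurs at $l/n=\delta_*\ge2$, well beyond the point where the two problems have equally many variables.

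*Table 1: Passes per digit for large $C$, in the sense of Theorems 2 and 3.*

| | $\delta<\delta_*$ | $\delta>\delta_*$ |
|---|---|---|
| Dual | order $(\delta_*-\delta)^{-2}$ | order $C$ |
| Primal | at least order $\log C$ | bounded |

Inequality (7) also holds for the hard-margin SVM dual. With $\Lambda=\log C$ and $C\to\infty$, (14) converges to that objective locally uniformly, up to an additive constant. The minimizers stay bounded by (23) below.

The analysis assumes isotropic Gaussian features and exact one-variable minimization. It suggests an explanation for the experiments of Yu et al., but it does not apply to their sparse data. We leave open the case $\delta=\delta_*$, and whether the logarithm in Theorem 2(a) is needed for $\Delta^{-2}\le C\le C_0$. Maximum entropy models also remain open, because the comparison inequality we use does not apply to their matrix-valued dual variable.

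## A Appendix

We write $\|\cdot\|_m$ for the $L^m$ norm of a random variable.

### A.1 Standard Tools

*Gordon's inequality* (Gordon, 1988; see also Thrampoulidis et al., 2015). Let $W$ be a standard Gaussian matrix, and let $g,h$ be independent standard Gaussian vectors. Let $x$ range over a compact set and $v$ over unit vectors. If $u_x$ and $F(x,v)$ are continuous, then

$$\Pr\Big(\min_x\max_v\{v^TWu_x+F\}<t\Big)\le2\Pr\Big(\min_x\max_v\{|u_x|g^Tv+h^Tu_x+F\}\le t\Big). \tag{16}$$

We call the min–max on the right the *comparison value*.

*Singular values* (Davidson and Szarek, 2001). For $m\ge m'$, the singular values of a standard Gaussian $m\times m'$ matrix lie within $\sqrt{m'}+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.

*Oscillation of $k$.* The total variation of $k$ is at most two. By Fubini's theorem, any random variable $Y$ with density at most $1/b$ satisfies

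$$\mathbb E\sup_{|u|\le t}|k(Y+u)-k(Y)|\le4t/b. \tag{17}$$

### A.2 Proof of Lemma 1

Let a pass take $\alpha$ to $\alpha^+$. Each one-variable problem is $1/2$-strongly convex, so

$$|\alpha^+-\alpha|^2\le4(\operatorname{gap}(\alpha)-\operatorname{gap}(\alpha^+)). \tag{18}$$

The $i$th partial derivative vanishes just after coordinate $i$ is updated. A later update of coordinate $j$ changes it by $Q_{ij}(\alpha_j^+-\alpha_j)$. Hence $|\nabla D(\alpha^+)|\le\Omega|\alpha^+-\alpha|$. Convexity and the growth assumption give

$$\operatorname{gap}(\alpha^+)\le\Omega|\alpha^+-\alpha|\sqrt{\operatorname{gap}(\alpha^+)/\mu}.$$

Together with (18), this proves (a).

For (b), group the passes into blocks of length $m=\lfloor\tau\rfloor+1$. By (18) and Cauchy–Schwarz, the distance traveled in block $j\ge0$ is at most $2e^{-j/2}\sqrt{m\operatorname{gap}(\alpha^0)}$. The iterates converge to $\alpha^*$ by (4), so summing over $j$ proves (b). ∎

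### A.3 Proof of Lemma 2

(a) The bounds on $Q_{ii}$ and $\|Z\|$ follow from A.1. Apply the singular value bound to every set $I$ of $m$ rows of $\sqrt nG$, with $t^2=6m\log(el/m)$. A union bound shows that w.h.p., for all such sets,

$$\|G_IG_I^T-\mathrm{Id}\|\le K_\delta\sqrt{(m/l)\log(el/m)}.$$

Given any ordering, bisect the index list recursively. The strictly upper triangular part of $GG^T$ is a sum of block diagonal matrices, one for each level. At level $j$, each block is an off-diagonal submatrix of some $G_IG_I^T$ with $|I|\le\lceil l2^{-j}\rceil$. The total norm is therefore at most $K_\delta\sum_j2^{-j/2}\sqrt{j+1}$.

The triangular part of $AA^T/n$ has norm at most $\|A\|_F^2/n\to q\delta$. All these constants are bounded for $\delta\le\delta_*$.

(b) For a unit vector $\alpha\ge0$,

$$\sqrt{1+|v_*|^2}\,|Z^T\alpha|\ge|G^T\alpha|+\alpha^TAv_*/\sqrt n.$$

Apply (16) to the minimum of the right side. The comparison value is at least $(|g|-|(h+Av_*)_-|)/\sqrt n$, which tends to $\Delta$.

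(c) Let $\mathcal M$ be the set of vectors of norm at most $K_\delta\sqrt n$ with at most $\eta l$ entries below $-\eta$. Apply (16) to the minimum of $|Av+\sqrt nGu-m|$ over unit vectors $(v,u)$ and $m\in\mathcal M$. The comparison value is at least

$$\min_{(v,u)}\ \operatorname{dist}(Av+|u|g,\mathcal M)-|u||h|.$$

By the fourth moment bound, any $\eta l$ entries of $Av+|u|g$ have norm at most $K\eta^{1/4}\sqrt l$. By the uniform law of large numbers, the comparison value divided by $\sqrt l$ is therefore at least

$$\min_{|v|^2+t^2=1,\ t\ge0}\Big\{\|(v^TV+tH)_-\|_2-t/\sqrt\delta\Big\}-K\eta^{1/4}-o(1).$$

The expression in braces is positive for $t>0$ by (6), and for $t=0$ by the noise assumption. Its minimum is thus positive. For small $\eta$, w.h.p. no unit vector $w$ has $\sqrt nZw\in\mathcal M$. ∎

### A.4 Proof of Lemma 3

For finite $\bar C$, minimize

$$\delta\bar C\,\mathbb E\log(1+e^{-\xi-F})+\tfrac12(|a|^2+b^2)\quad\text{subject to}\quad\sqrt\delta\|F\|_2\le b$$

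over $a$, $b$ and square-integrable functions $F$ of $(V,H)$. The problem is convex, coercive and strictly feasible. It therefore has a minimizer and a multiplier $\nu\ge0$. With $Y=\bar C/(1+e^{\xi+F})$, the optimality conditions are

$$a=\delta\mathbb E[YV],\qquad b=\delta\mathbb E[YH]+\nu,\qquad\sqrt\delta\,Y\in\nu\,\partial\|F\|_2.$$

Since $Y>0$, we have $\nu>0$, and the constraint is active. If $b=0$, then $F=0$ and $\mathbb E[YH]=0$, which would force $\nu=0$. Thus $b>0$.

The last condition now reads $F=\chi Y$ with $\chi=b/\nu$. This means $F=f_{\chi\bar C}(\xi)$. The active constraint and the first two conditions give (9), because $\mathbb E[fH]=-b\,\mathbb Ek$. Also $\chi<1$, because $\mathbb Ek>0$.

For $\bar C=\infty$, minimize $(|a|^2+b^2)/2$ subject to $\sqrt\delta\|(1-\xi)_+\|_2\le b$. A large multiple of $(v_*,1)$ is strictly feasible. By the noise assumption, every feasible point has $b>0$. The multiplier $\nu$ is therefore positive, and the optimality conditions again give (9) with $\chi=b/\nu$. ∎

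### A.5 Proof of Lemma 4

(a) The variable $|a^TV|$ is the absolute value of an $N(0,|a|^2)$ variable. Hence $\xi$ has density at most $1/|a|$. Since $f$ is nonnegative and decreasing,

$$\delta\mathbb Ek\le\delta\Pr(f>2b)+\delta\mathbb E[k;f\le2b]\le\tfrac14+2\delta b/|a|.$$

If $|a|>8\delta b$, this gives $\chi>1/2$. Then (9) and $\mathbb EVV^T=I$ give $|a|\le2\sqrt\delta\,b$, a contradiction. So $|a|\le Kb$, and $\xi/b$ is sub-Gaussian with constant $K$.

Since $f$ is 1-Lipschitz and $\|f\|_2=b/\sqrt\delta$, the $L^4$ bounds follow. Hölder's inequality then gives $\mathbb Ef\ge cb$.

Let $\xi_*=v_*^TV+H$. By (6), $\|(\xi_*)_-+\Delta/\sqrt\delta\|_2\le1/\sqrt\delta$. Using (9), (10) and Cauchy–Schwarz,

$$\chi v_*^Ta-(1-\chi)b=\delta\mathbb E[f\xi_*]\ge-\delta\mathbb E[f(\xi_*)_-]\ge-b+\sqrt\delta\,\Delta\,\mathbb Ef.$$

Hence $\chi(v_*^Ta+b)\ge c\Delta b$, which gives $\chi\ge c\Delta$.

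(b) Here $fM=f$, so (10) gives $c\le\chi b\le K$. By (6), $\mathbb E\xi_-^2\ge b^2/\delta_*$, and Hölder's inequality gives $\mathbb E\xi_-\ge cb$. Therefore

$$b^2/\delta=\mathbb E(1-\xi)_+^2\ge\mathbb E\xi_-^2+2\mathbb E\xi_-\ge b^2/\delta_*+cb.$$

It follows that $b\ge c/\Delta$ and $b/\chi\ge cb^2\ge c\Delta^{-2}$.

(c) We show that for $0<\lambda\le1$ and $\theta\ge1/2$,

$$\delta\mathbb E[(\lambda M-f)^2k(\theta\xi)]\le(1-2\lambda\chi+K_1\lambda^2\chi^2+\epsilon_0\chi)b^2. \tag{19}$$

Here $K_1\ge1$ does not depend on $K_0$, while $\epsilon_0\to0$ as $K_0\to\infty$. Given (19), take $\lambda=\min(1,1/(2K_1\chi))$ and $\epsilon_0\le1/(4K_1)$. The right side is then at most $(1-\lambda\chi)b^2$. This proves (c), since $\lambda\ge1/(2K_1)$.

Suppose first that $\bar C=\infty$. Both $f$ and $k(\theta\xi)$ vanish for $\xi>2$, and $1\le M\le2$ otherwise. So the integrand is at most $f^2-2\lambda fM+4\lambda^2$. Now (19) follows from (9), (10) and $\chi b\ge c$.

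For finite $\bar C$, put $J=\Gamma/b$. Since $M=\log(\Gamma/f-1)$, we have $fM\le f\log J+b$. Thus (10) gives $\chi b\le K\log(2+J)$. On the other hand, $J\chi b=\chi^2\bar C\ge cK_0\log(2/\Delta)$. For large $K_0$, these inequalities imply

$$J^2\ge cK_0\log(2/\Delta),\qquad b\le K\Delta^{-1}\log(2+J).$$

The event $M<0$ is the event $\xi<-\Gamma/2$, and on it $|M|\le|\xi|$. For large $K_0$, therefore,

$$\mathbb EM_-^2\le Kb^2e^{-cJ^2}\le1.$$

On $\{f\le b\sqrt J\}$ we have $M\ge(\log J)/3$. Also $\mathbb E[f;f>b\sqrt J]\le b/\sqrt J$. Consequently $\mathbb E[fM]\ge cb\log J-\|f\|_2\|M_-\|_2$, and (10) gives $\chi b\ge c\log J$. In particular, $\chi b$, $b$ and $\Gamma$ are large. With $L=\log\Gamma=\log J+\log b$, we obtain

$$L^2\le K\chi^2b^2+Kb.$$

Next we claim that, pointwise,

$$(\lambda M-f)^2k(\theta\xi)\le f^2-2\lambda fM+\lambda^2(36L^2+M_-^2)+1.$$

For $M\le6L$, this follows by expanding the square. For $M>6L$, we have $f\le\Gamma e^{-M}\le1$ and $k(\theta\xi)\le\Gamma e^{-(M-1)/2}$. Then the left side and $2fM$ are each at most $1/2$, which proves the claim.

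Taking expectations bounds the left side of (19) by $b^2-2\lambda\chi b^2+K\lambda^2\chi^2b^2+Kb$. The last term is at most $K\chi b^2/\log J$, so (19) holds. ∎

### A.6 Proof of Lemma 5

Put $y=(\theta-1)b$. Then $|y|\le\rho$ and $b(y-r\rho)=(\rho^2-y^2)/2$.

Suppose $\lambda=1$. Let $\Phi'=-f$, so that $R(\zeta,u)=\Phi(\zeta+u)-\Phi(\zeta)+f(\zeta)u$. The variables $\xi+U$ and $\theta\xi$ have the same law. Hence

$$\mathbb ER(\xi,U)=\mathbb ER(\xi,(\theta-1)\xi)+(r\rho-y)\mathbb E[fH].$$

Since $\xi=M-f$, formulas (10)–(12) give

$$\delta\mathbb ER(\xi,U)\le(1-c\chi)\frac{y^2}2+(1-\chi)\frac{\rho^2-y^2}2\le(1-c\chi)\frac{\rho^2}2.$$

Suppose $\lambda<1$, so that $\chi\ge c$. Because $y=r\rho+O(\rho^2/b)$, the variable $U/\rho$ is within $K\rho/b$ in $L^4$ of

$$W=\sqrt{1-r^2}\,H'+r(\lambda M-f)/b.$$

By (9) and (11), $\delta\mathbb E[kW^2]\le1-c$. Splitting on the event $|U|>\sqrt{\rho b}$ and using (17), we get $\mathbb E|k(\xi+\sigma U)-k(\xi)|\le K\sqrt{\rho/b}$ for $\sigma\in[0,1]$. Cauchy–Schwarz now yields

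$$2\delta\,\mathbb ER(\xi,U)/\rho^2\le1-c+K(\rho/b)^{1/4}.$$

A small enough $c_1$ completes the proof. ∎

### A.7 Proof of Lemma 6

**Step 1: An approximate solution.** Start from $w^0=(b,\dots,b)\in\mathbb R^n$ and $f^{-1}=0$, and iterate

$$u^t=Gw^t-f^{t-1},\qquad f^t=f(Aa+u^t),\qquad w^{t+1}=G^Tf^t+(1-\chi)w^t. \tag{20}$$

This is approximate message passing with Lipschitz nonlinearities. Its correction coefficients are $1$ and $\delta\mathbb Ek=1-\chi$.

The state evolution theorem (Bayati and Montanari, 2011; Berthier et al., 2020) states the following. For every fixed $m$, the empirical law of $(V_i,u_i^0,\dots,u_i^m)$ converges in probability in $W_2$ to that of $(V,N_0,\dots,N_m)$. The $N_t$ are centered, jointly Gaussian and independent of $V$. They satisfy $\mathbb EN_0^2=b^2$, $\mathbb EN_0N_{t+1}=0$, and

$$\frac{(w^s)^Tw^t}n\to\mathbb EN_sN_t,\qquad\mathbb EN_{s+1}N_{t+1}=\delta\,\mathbb E[f(a^TV+N_s)f(a^TV+N_t)]. \tag{21}$$

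By (9), each $N_t$ has variance $b^2$. Their covariance matrix is nonsingular, by induction. Indeed, if $(N_0,\dots,N_m)$ has a positive density, the variables $f(a^TV+N_t)$, $t\le m$, are linearly independent because $f$ is not constant.

Expand $f(a^TV+b\,\cdot)$ in Hermite polynomials, conditionally on $V$. The inequality $1-r^j\le j(1-r)$ for $|r|\le1$ gives

$$\mathbb E(N_{t+2}-N_{t+1})^2\le\delta\,\mathbb E[k^2]\;\mathbb E(N_{t+1}-N_t)^2\le(1-\chi)\,\mathbb E(N_{t+1}-N_t)^2.$$

Set $\hat\zeta=Aa+u^m$ and $\hat w=(\sqrt n\,a,\,w^m)$. Then

$$Z\hat w-M(\hat\zeta)=f^{m-1}-f^m,\qquad Z^Tf^m-\chi\hat w=\big(A^Tf^m/\sqrt n-\sqrt n\chi a,\ w^{m+1}-w^m\big).$$

Part (a) follows from (9) and (21) for a large fixed $m$.

**Step 2: The flat directions.** Let $\nu>0$ be a small constant, and write $\hat M=M(\hat\zeta)$. Call $d\ne0$ *flat* if, for some $\psi$ and $\zeta$, the conditions in part (b) hold and

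$$|A^Td|\le\nu\chi\sqrt n|d|,\qquad|\hat M^Td|\le\nu\chi b\sqrt n|d|,\qquad\sum_iB_{\zeta_i}(d_i)\le\nu\chi^2|d|^2.$$

If the first or third inequality fails, (15) is immediate. If the second fails, (15) follows from part (a), since we may assume $\epsilon\le\nu\chi b/2$.

Let $\mathcal K$ be the closure of $\{d/|d|:d\text{ flat}\}$. It remains to show that w.h.p. $|G^Td|\ge c\chi$ on $\mathcal K$.

**Step 3: Conditioning.** Condition on $A$, on $Gw^0,\dots,Gw^{m+1}$, and on $G^Tf^0,\dots,G^Tf^m$. This determines $\mathcal K$. Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of these $f^t$ and these $w^t$, respectively.

Each vector multiplied by $G$ or $G^T$ is determined by the earlier products. Hence $\sqrt n\,\Pi G\Pi'$ is conditionally a standard Gaussian matrix between the two complements. By (20), $G\Pi'=\Pi G\Pi'$.

Write a unit vector as $d=\sum_{t=0}^m\gamma_tf^t/\sqrt n+\Pi d$. The coefficients $\gamma_t$ are bounded w.h.p., because the limiting Gram matrix is nonsingular. For a unit vector $v'$ in the range of $\Pi'$, put

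$$v=\sum_t\gamma_tw^{t+1}/\sqrt n+|\Pi d|\,v'.$$

By (21), $|v|=1+o(1)$ uniformly. By (20),

$$d^TGv=1-|\Pi d|^2+\sum_t\gamma_t\,d^Tu^{t+1}/\sqrt n+|\Pi d|\,(\Pi d)^TGv'.$$

Apply (16) conditionally to $\min_{d\in\mathcal K}\max_{v'}d^TGv$. Since $|g|/\sqrt n\to1$ and $|h-\Pi h|=o(\sqrt n)$, the comparison value is

$$\min_{d\in\mathcal K}\big\{1+\tilde h^Td/\sqrt n\big\}+o(1),\qquad\tilde h=\sum_t\gamma_tu^{t+1}+|\Pi d|\,h.$$

Rescale the coefficients of $\tilde h$ by a factor $1+o(1)$ so that its limiting variable $\tilde H$ is standard normal. It is independent of $V$ and jointly Gaussian with $H=N_m/b$, with some correlation $r$. It suffices to show that w.h.p. $-\tilde h^Td/(\sqrt n|d|)\le1-c\chi$ for every flat $d$, where $\tilde h$ is formed from $d/|d|$.

**Step 4: Bounding the comparison value.** Define $R_\psi$ by (12) with $k_\psi$ in place of $k$. It is the first-order Taylor remainder of

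$$\zeta\mapsto\chi\max_\beta\{-\zeta\beta-\chi\beta^2/2-\psi(\beta)\},$$

whose derivative is $-f_\psi$. Test the maximum at $\zeta+u$ with the point $f_\psi(\zeta)/\chi+d$. For scalars, this gives

$$-\chi ud\le\chi B_\zeta(d)+\tfrac12\chi^2d^2+R_\psi(\zeta,u). \tag{22}$$

For a flat vector $d$, set $\rho=\chi|d|/\sqrt n\le c_1b$. Following (13), put

$$U_i=\rho\tilde h_i+(\theta-1)\big(a^TV_i-(1-\lambda)\hat M_i\big).$$

Sum (22) over $i$ with $u=U_i$, and divide by $\rho^2n$. Flatness, $|a|\le Kb$ and $|\theta-1|\le\rho/b$ give

$$-\frac{\tilde h^Td}{\sqrt n|d|}\le K\nu\chi+\frac12+\frac1{\rho^2n}\sum_iR_\psi(\zeta_i,U_i).$$

We bound the last term uniformly. Apart from $\psi$ and $\zeta$, its parameters are the coefficients of $\tilde h$, the number $\rho$, and $(\theta-1)/\rho$. They lie in a compact set of fixed dimension. Convergence in $W_2$ implies uniform convergence of empirical averages of jointly continuous functions with uniformly quadratic growth. In the limit, $\|U/\rho\|_4\le K$, with $K$ independent of $m$.

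At most $\eta^2n$ indices have $|\zeta_i-\hat\zeta_i|>\eta$. Since $k_\psi\le1$, they contribute at most

$$\eta+\frac1n\sum_i(U_i^2/\rho^2-1/\eta)_+\le K\eta+o(1).$$

For the other indices, $k_\psi(\zeta_i+\sigma U_i)\le\bar k(\hat\zeta_i+\sigma U_i)$, where $\bar k$ is the moving average of $k^{3\eta}$ over radius $\eta$. This function is continuous and lies between $k^{2\eta}$ and $k^{4\eta}$.

Given $(V,H')$, the variable $\xi+\sigma U$ increases in $H$ with slope at least $b-2\rho\ge b/2$. Its density is therefore at most $1/b$. By (17), Cauchy–Schwarz and Lemma 5,

$$\frac1{\rho^2n}\sum_iR_\psi(\zeta_i,U_i)\le\frac{1-c_1\chi}2+K\sqrt{\eta+\eta/b}+o(1).$$

Choose $\nu$ so that $K\nu\le c_1/8$. Choose $\eta$, independently of $m$ and $\epsilon$, so that the square-root term is at most $c_1\chi/8$. The comparison value is then at least $c_1\chi/4-o(1)$. Averaging (16) over the conditioning proves part (b). ∎

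### A.8 Proof of Theorem 1

Fix $\bar C\in[C_0,\infty]$. We prove that (7) holds w.h.p. for all finite $C$ in a deterministic neighborhood of $\bar C$. Finitely many such neighborhoods cover $[C_0,\infty]$, so this suffices.

In (14), take $\Lambda=1$ if $\bar C<\infty$, and $\Lambda=\log C$ if $\bar C=\infty$. By (8), $f_\psi\to f$ pointwise as $C\to\bar C$, and all these functions are 1-Lipschitz. If $\bar C<\infty$, then $k_\psi\to k$ uniformly. If $\bar C=\infty$, then $k_\psi(\zeta)\le C^{1-\zeta}$ for $\zeta>0$.

Take $\eta$ from Lemma 6 and a small $\epsilon>0$. On a small enough neighborhood of $\bar C$, we have $k_\psi\le k^\eta$. By dominated convergence we also have $\delta\,\mathbb E\sup_C(f_\psi-f)^2<\epsilon^2$. So w.h.p. $|f_\psi(\hat\zeta)-f(\hat\zeta)|\le\epsilon\sqrt n$ throughout the neighborhood.

Let $\hat\beta=f_\psi(\hat\zeta)/\chi$. The gradient of (14) at $\hat\beta$ is $Q\hat\beta-\hat\zeta-\chi\hat\beta$. By Lemma 6(a), its norm is at most $K\epsilon\sqrt n/\chi$. By (15) with $\zeta=\hat\zeta$, the objective exceeds its value at $\hat\beta$ on a sphere of radius $K\epsilon\sqrt n/\chi^3$ around $\hat\beta$. By convexity, the minimizer $\beta^*$ lies inside this sphere.

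Put $\zeta^*=Q\beta^*-\chi\beta^*$. Optimality gives $\beta^*=f_\psi(\zeta^*)/\chi$. For small $\epsilon$,

$$|\zeta^*-\hat\zeta|\le\frac{K\epsilon\sqrt n}{\chi^3}\le\eta^2\sqrt n,\qquad\frac{b\sqrt n}{2\chi}\le|\beta^*|\le\frac{2b\sqrt n}\chi,\qquad|Z^T\beta^*|\le Kb\sqrt n. \tag{23}$$

Let $\beta^*+d$ be feasible, and let $\mathcal G$ be its gap in (14). Set $r_0=c_1b\sqrt n/\chi$ and $r_1=K_2b\sqrt n/\Delta$, with $K_2$ a large constant. There are three cases.

1. If $|d|\le r_0$, then (15) with $\zeta=\zeta^*$ gives $\mathcal G\ge c\chi^2|d|^2$.
2. If $r_0\le|d|\le r_1$, then convexity and the first case give $\mathcal G\ge c\chi^2r_0|d|\ge c\chi\Delta|d|^2$.
3. If $|d|\ge r_1$, then Lemma 2(b), (23) and $\chi\ge c\Delta$ give
$$|Z^Td|\ge c\Delta(|d|-|\beta^*|)-|Z^T\beta^*|\ge c\Delta|d|/2.$$
Moreover, $\mathcal G\ge|Z^Td|^2/2$.

Since $\chi\ge c\Delta$, each case yields (7). ∎

### A.9 Proof of Theorem 2

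All upper bounds follow from Lemmas 1(a) and 2(a), using either (4) or (7).

For the lower bounds, note that

$$0\le\phi(0)-\phi(t)\le\min(C\log2,\ t\log C+1).$$

A standard start therefore satisfies

$$\operatorname{gap}(\alpha^0)\le(1+\|Z\|^2)\,l+\min\Big(Cl,\ \log C\sum_i\alpha_i^*\Big).$$

For (b), use (23) with $\bar C=\infty$. For large $C$, it gives $|\alpha^0-\alpha^*|^2\ge c\Lambda^2nb^2/\chi^2$ and $\operatorname{gap}(\alpha^0)\le K\Lambda^2nb/\chi$. Lemmas 1(b) and 4(b) yield $1+\tau\ge cb/\chi\ge c\Delta^{-2}$.

For (c), Lemma 2(c) and (3) show that $\alpha_i^*\ge C/2$ for at least $c_\delta l$ indices. Hence $|\alpha^0-\alpha^*|^2\ge c_\delta C^2l$, while $\operatorname{gap}(\alpha^0)\le K_\delta Cl$. Lemma 1(b) completes the proof. ∎

### A.10 Proof of Theorem 3

(a) By Lemma 2(c), $P(w)\le P(0)$ implies $|w|\le K_\delta\sqrt n$. For any fixed $\eta>0$, all but $\eta l$ of the values $|z_i^Tw|$ are then bounded by a constant.

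Up to the signs of its rows, $Z$ is a Gaussian matrix, and $\delta>2$. For small $\eta$, the singular value bound and a union bound show that every submatrix with at least $(1-\eta)l$ rows has least singular value at least $c_\delta$. On the level set, therefore,

$$(1+c_\delta C)I\preceq\nabla^2P\preceq(1+K_\delta C)I,$$

and the upper bound holds everywhere. In expectation, one update lowers $P$ by at least

$$\frac{|\nabla P(w)|^2}{2(n+q)(1+K_\delta C)}\ge\frac{c_\delta\,(P(w)-P(w^*))}{n+q}.$$

This proves (a).

(b) Use A.8 with $\bar C=\infty$, $\Lambda=\log C$ and a small $\epsilon$. By (3),

$$\nabla^2P(w^*)=I+\sum_i\alpha_i^*(1-\alpha_i^*/C)z_iz_i^T.$$

Since $\delta\Pr(\xi\le1)=1-\chi$, (23) shows that fewer than $n$ indices have $\zeta_i^*\le1$. Every other index has $\alpha_i^*\le C^{1-\zeta_i^*}\le1$. Choose a unit vector $v$ orthogonal to the $z_i$ of the first group. Then $v^T\nabla^2P(w^*)v\le K$.

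At least $c_\delta l$ indices have $\zeta_i^*\in[-1,0]$. For these, $\Lambda/2\le\alpha_i^*\le C/2$ when $C$ is large. By a Chernoff bound, w.h.p. every column of the data matrix has squared norm bounded below by a positive constant on every index set of this size. So all diagonal entries of $\nabla^2P$ are at least $c_\delta\Lambda$ near $w^*$.

Start at $w^0=w^*+tv$ with $t$ small. The iterates remain near $w^*$, and $P(w^0)-P(w^*)\le Kt^2$. An update with displacement $d$ lowers $P$ by at least $c_\delta\Lambda|d|^2$. Uniform sampling gives $|\mathbb Ed|^2\le\mathbb E|d|^2/(n+q)$. Over one pass, therefore,

$$|\mathbb Ew^{s+1}-\mathbb Ew^s|^2\le\frac{K_\delta}\Lambda\big(\mathbb EP(w^s)-\mathbb EP(w^{s+1})\big).$$

Use this in place of (18) in the proof of Lemma 1(b). We obtain $t^2\le K_\delta(1+\tau_P)t^2/\Lambda$, which proves (b). ∎
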